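# FORK: Long-Run Route Certificates under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

*Two-route audits, near-oracle width for regular residuals, and the price of thinner feedback*

## Abstract

A planner that certifies its route from a stale map relies on a drift model, and it never sees the optimum it claims to bound. *Can the certificate stay valid when the model is wrong and narrow when the model is right?* We show that it can, on every directed graph, if the planner reads the exact total cost of two routes per round.

Against arbitrary costs, the claim LB ≤ OPT ≤ cost(route) ≤ UB fails on at most an $\alpha$ fraction of rounds in expectation, plus a term near-linear in the number $m$ of edges. Suppose also that forecast errors are symmetric and log-concave, with any correlations, and that their relative scales are known up to a constant. Then in most rounds the certificate is at most twice as wide as that of an oracle who knows the error law and faces errors inflated by a polylogarithmic factor.

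With one route per round, the inflation must be $\Omega(\sqrt m)$ on some graphs. With a fixed number $k\ge2$ of edge readings and bounded errors, the worst-case inflation is $m^{1/(2\lfloor k/2\rfloor)}$ up to polylogarithmic factors. The main tool is a randomized directed analogue of a low-stretch cycle basis.

## 1 Introduction

Attri's CERT planner [1] reports, every round, an interval for the optimal route cost on a map whose costs drift. Its route-level theorems rest on a drift bound and on assumptions about the noise. That paper names the resulting limitation: an adversarial world can break the model, and a deployed planner has no ground truth against which to check coverage. It also leaves open how to make the lower bound sum-aware on general graphs [1, Remark A.9].

Adaptive conformal inference [3] would remove the model if the planner learned each round whether its certificate had failed. But failure means that some path, out of exponentially many, became cheaper than LB, and deciding this can require the whole map at one instant. Checking single edges is possible, but it loses all cancellation along a route. Checking whole paths keeps the cancellation, but can take exponentially long to find the offender.

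We resolve this with *forks*, which are pairs of walks with common endpoints. Two scouts measure a fork by subtracting their travel times. We prove that a random list of near-linearly many forks can stand in for all paths. If the certificate is false, then with probability at least $1/2$ some fork on the list exceeds its margin. The margins needed for this cost only polylogarithmic factors. The drift model then affects only the width of the certificate.

Three consequences stand out.

(i) *Both sides of the certificate can be sum-aware.* Up to polylogarithmic inflation, one construction captures whatever cancellation the graph and the error law allow.

(ii) *Comparison matters more than volume.* Two route totals can be polynomially more useful than every edge cost along one route.

(iii) *Edge readings help in pairs.* Going from $2j$ to $2j+1$ readings per round leaves the worst-case exponent unchanged.

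**Contributions.** (1) A sparse fork decomposition for every weighted directed graph (F1). (2) A certificate computed by shortest paths, whose failures are locally visible and whose width is near the oracle's (F2). (3) A two-route planner with long-run validity on all cost sequences (F3). (4) A version for edge readings (F4), and lower bounds that give Table 1 (F5).

| feedback per round | inflation needed on some graph | inflation achieved on every graph |
|---|---|---|
| one edge | unbounded | — |
| $k\ge2$ edges, $k$ fixed | $\Omega(m^{1/k'})$ | $O(m^{1/k'}\,\mathrm{polylog}\,m)$ |
| one route, all its edges | $\Omega(\sqrt m)$ | — |
| **two routes, totals only** | $\Omega(\log m)$ | $O(\log^3 n\,\log m)$ |

*Table 1: The price of validity under arbitrary drift, on graphs with $n$ vertices and $m$ edges. Here $k'=2\lfloor k/2\rfloor$ and $\alpha$ is fixed. Width is measured under assumptions W1–W2 with $\chi=O(1)$. The second row also assumes bounded residuals and a floor on the scales.*

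## 2 Problem Setting and Assumptions

Let $G=(V,E)$ be a directed graph, with parallel edges allowed, start $s$ and goal $g\ne s$. A *route* is an $s$–$g$ walk, and every vertex lies on some route. We identify a walk with its vector of edge counts and write $c(\varphi)=\sum_e\varphi_ec_e$. Let $\mathrm{OPT}(c)$ be the least cost of a simple route.

Round $t$ has three steps.

1. From its history, the planner forms a forecast $\hat c_t$ with no negative cycle. Any forecaster may be used.
2. The world fixes costs $c_t\in\mathbb R^E$, possibly knowing the whole past. The *residual* is $X_t=c_t-\hat c_t$.
3. Without seeing $c_t$, the planner issues $(P_t,\mathrm{LB}_t,\mathrm{UB}_t)$. It then uses fresh random coins to choose its readings of $c_t$.

The certificate is *valid* if $\mathrm{LB}_t\le\mathrm{OPT}(c_t)\le c_t(P_t)\le\mathrm{UB}_t$, and otherwise it *fails*. Its *width* is $\mathrm{UB}_t-\mathrm{LB}_t$. The *vacuous* certificate has infinite width and is always valid. Fix a target failure rate $\alpha\in(0,1/8]$.

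**Tests.** Fix a simple $\hat c$-shortest path $\Pi_{uv}$ for each reachable pair, with $\Pi_{uu}$ empty, and put $\hat P=\Pi_{sg}$. A fork $\varphi=(A,B)$ has vector $A-B$. The *test forks* are
$$(\Pi_{ux}\Pi_{xy},\ \Pi_{uy})\qquad\text{and}\qquad(\Pi_{ux}\,e,\ \Pi_{uy})\ \text{ for } e=(x,y).$$
The set $\mathcal T$ of *tests* consists of these forks and $\hat P$, so $|\mathcal T|\le n^3+nm+1$. The forecaster also supplies a scale $\sigma_t(\varphi)\ge0$ for each test, equal to zero when the test's vector is zero.

**Assumptions for width only.** Let $\mu_t(\varphi)$ be the largest median of $|X_t(\varphi)|$ given the planner's history.

- **W1 (regular residuals).** Given the history, $X_t$ and $-X_t$ have the same law, and $\mathbb P(|X_t(\varphi)|>u\,\mu_t(\varphi))\le2^{-u}$ for all tests $\varphi$ and all $u\ge1$.
- **W2 (relative scales).** There are constants $\rho,\chi\ge1$, unknown to the planner, with $\mu_t\le\rho\,\sigma_t\le\chi\mu_t$ on all tests in all rounds.

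Every symmetric log-concave law satisfies W1, because the survival function of $|X(\varphi)|$ is then log-concave. This includes centered Gaussians with any covariance, such as Kalman-filter residuals under Brownian drift. The factor $\rho$ lets the forecaster understate the drift throughout.

**The oracle.** Let $\Gamma_t(\lambda)$ be the infimum of the widths of fixed certificates with the following property: given the history, with probability at least $7/8$, the map $\hat c_t+\lambda X_t$ has no negative cycle and the certificate is valid for it. We call $\lambda$ the *inflation*. The oracle knows the law of $X_t$, chooses its own route, and makes no promise in any other world.

## 3 The FORK Planner

The planner uses two constants, defined in Appendix A.1: $K=O(\log^3n)$ and $N=O(m+n\log n)$.

**Certificate substrate.** Given margins $q:\mathcal T\to[0,\infty)$, build a graph $G_q$ from $(G,\hat c)$. For each test fork $\varphi=(A,B)$ from $u$ to $y$, add a shortcut $u\to y$ of cost
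$$\tfrac12\big(\hat c(A)+\hat c(B)-K\,q(\varphi)\big).$$
If $G_q$ has a negative cycle, issue the vacuous certificate. Otherwise let $h(v)$ be the distance from $s$ to $v$ in $G_q$, and issue
$$P=\hat P,\qquad \mathrm{LB}=h(g)-q(\hat P),\qquad \mathrm{UB}=\hat c(\hat P)+q(\hat P).\tag{1}$$

**The audit.** Give each edge $e=(x,y)$ the length $r_e=\hat c_e+h(x)-h(y)\ge0$. Draw the list of $N-1$ forks of Theorem A.1 for these lengths, append $\hat P$, and choose one entry $\varphi$ uniformly. For a fork from $u$ to $y$, the scouts follow $\Pi_{su}A\,\Pi_{yg}$ and $\Pi_{su}B\,\Pi_{yg}$. The difference of their totals reveals $X_t(\varphi)$. The entry $\hat P$ is read directly. Record
$$Y_t=\mathbf 1\{|X_t(\varphi)|>q(\varphi)\},$$
with $Y_t=0$ in vacuous rounds.

**Calibration.** Fix an integer $M\ge1$, and put $\gamma=\alpha/(2N)$ and $\omega=2/\alpha$. Maintain a counter $z_t$ and a *notch* $i_t$:
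$$z_1=0,\qquad z_{t+1}=(z_t+Y_t-\gamma)_+,\qquad i_t=\min\{M,\lfloor z_t/\omega\rfloor\}.\tag{2}$$
At notch $i_t<M$ use the margins $q=2^{i_t}\sigma_t$. At notch $M$ issue the vacuous certificate. Given the forecast and scales, a round takes polynomial time.

## 4 Theory

Appendix A contains the full statements and proofs.

**F1 (sparse fork decomposition).** For any nonnegative edge lengths there is a random list of $O(m+n\log n)$ forks with the following property. Each simple route, with probability at least $1/2$, differs from the shortest route by a signed sum of listed forks. The total length of the walks in that sum is at most $K$ times the route's length.

**F2 (visibility and width).** Whenever (1) fails, the audit detects a violated margin with probability at least $1/(2N)$. If the residual is symmetric and every margin is at most $\kappa$ times its median, the width is at most $2\Gamma(4K\kappa)$.

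**F3 (two routes suffice).** For every graph, forecaster and cost process, and every window $I$ of consecutive rounds,
$$\mathbb E[\text{failures in }I]\le\alpha|I|+4N(M+1)/\alpha .$$
Under W1–W2, and for $M$ logarithmic in $\rho\log(N/\alpha)$, the same planner has
$$\mathrm{UB}_t-\mathrm{LB}_t\le2\,\Gamma_t(\lambda),\qquad\lambda=O\big(\chi\log^3n\,\log(m/\alpha)\big),$$
outside an expected $\alpha T+2N(M+1)/\alpha$ of the first $T$ rounds.

**F4 (edge readings).** With $k\ge2$ edges per round, bounded residuals and a floor on the scales, both conclusions hold with a larger additive term and $\lambda=O(\chi Kk\,(N/\alpha)^{1/k'})$. In particular, $O(\log m)$ edge readings give polylogarithmic inflation.

**F5 (lower bounds).** Every planner with long-run validity obeys the lower bounds of Table 1. The additive failure term in F3 must be $\Omega(m)$. No bound of the form $C\,\Gamma_t(1)$ is possible with two routes, however large $C$ is.

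As an example, take $w$ disjoint routes of $L$ edges with equal forecasts and independent standard Gaussian residuals. Summing per-edge intervals gives width $\Omega(L)$. Here $\Gamma(\lambda)=O(\lambda\sqrt{L\log 2w})$, so F3 gives width $\sqrt L\,\mathrm{polylog}(wL)$. This is consistent with Theorem T5 of [1]. On the layered graphs used there, the oracle's own width is linear in $L$.

## 5 Related work

**Certificates for routes.** CERT [1] is the source of the problem. It applies non-exchangeable conformal bounds [2] under a drift model, and its adaptive layer tracks misses of edge readings. Luo and Zhou [4] calibrate sums under group exchangeability. Conformal robust optimization [5] calibrates on exchangeable, fully observed cost vectors. Two-route validity in FORK needs neither a drift model nor exchangeability. It uses more feedback than CERT, and F5 shows that CERT's single edge per round cannot give the same guarantees.

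**Online calibration with limited feedback.** Adaptive conformal inference [3] has been extended to intermittent feedback [6, 7] and to adversarial semi-bandit feedback [8]. Gollapudi et al. [9] combine adversarial validity with stochastic efficiency under bandit feedback, which is the pairing we seek. In these settings the label or the success indicator is revealed in at least some rounds. Here it may never be, and F2 supplies a substitute. The counter (2) is a standard virtual queue [10], and we claim no novelty for it.

**Cycle bases and clustering.** In undirected graphs, low-stretch trees [11] and hierarchical decompositions [12] express cycles through a few short ones. In a directed graph such cycles may alternate direction many times, so they need not be forks. Zhang et al. [13] construct generating families of $O(nm)$ pairs of directed paths for exact path invariance. F1 needs near-linear size and control of lengths.

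Our clustering is a variant of the random shifts of Miller, Peng and Xu [14], analyzed with the collision formula of Moulton and Jiang [15]. The additive $\ln n$ in Lemma A.1 echoes Cohen's least-element lists [16]. To our knowledge, the directed decomposition itself is new.

**Bounds from marginals.** Meilijson and Nádas [17] bound path extremes from single-edge marginals, and Agrawal et al. [18] study the price of unknown correlations. Our lower bounds belong to this tradition. The two-route example matches low moments as in approximate inclusion–exclusion [19].

## 6 Limitations and Conclusion

Validity here is a long-run frequency, and a hostile world can force vacuous certificates. The width guarantee needs W1–W2. On a graph with cycles it is empty when the inflated map is likely to contain a negative cycle. That restriction disappears on acyclic graphs, and whenever the inflated costs stay nonnegative. The constants are large, the exact power of the logarithm is open, and we report no experiments.

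Within these limits, a planner can control how often it is wrong about an optimum it never observes, and remain close to the best model-based certificate. Two simultaneous route readings suffice for this, and one does not.

## A Theory companion: forks, audits and lower bounds

### A.1 Setting

We keep the notation of Sections 2–3 and define
$$b=2(1+\ln n),\quad J=\Big\lceil\frac{\ln n}{\ln b}\Big\rceil,\quad \Lambda=\ln(4Jn^2),\quad K=80\,bJ\Lambda,\quad N=m+nJ+1 .$$
For lengths $r\ge0$, let $d(u,v)\in[0,\infty]$ be the directed distance. The *perimeter* of a fork $\varphi=(A,B)$ is $\operatorname{per}(\varphi)=r(A)+r(B)$.

### A.2 The sparse fork decomposition (F1)

In a directed graph, random clustering may separate the ends of a very short edge with high probability. The next lemma shows that these probabilities still telescope along a walk.

**Lemma A.1 (telescoping separation).** *Let $C\subseteq V$ and $\tau>0$, and let $(\xi_u)_{u\in C}$ be independent exponential variables of mean one. Define the leader of $x\in C$ as the $u\in C$ that minimizes $\xi_u\exp(d(u,x)/\tau)$. On any walk of length $\ell$ inside $C$, the expected number of edges whose ends have different leaders is at most $\ell/\tau+\ln n$.*

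*Proof.* Put $w_x(u)=\exp(-d(u,x)/\tau)$ and $Z(x)=\sum_{u\in C}w_x(u)$, so that $1\le Z(x)\le n$. For an edge $e=(x,y)$ put $\theta=\exp(-r_e/\tau)$. The triangle inequality gives $w_y\ge\theta w_x$.

Fix $u$ with $w_x(u)>0$. Up to a null event, $u$ leads both $x$ and $y$ exactly when $\xi_v>a_v\xi_u$ for all $v\neq u$, where
$$a_v=\max\Big\{\frac{w_x(v)}{w_x(u)},\frac{w_y(v)}{w_y(u)}\Big\}\le\frac{w_y(v)}{\theta\,w_x(u)} .$$
Since $a_u=1$, this event has probability $1/\sum_va_v\ge\theta w_x(u)/Z(y)$. Summing over $u$, the two leaders agree with probability at least $\theta Z(x)/Z(y)$. By $1-z\le-\ln z$, they differ with probability at most
$$r_e/\tau+\ln Z(y)-\ln Z(x).$$
Sum this along the walk. □

**Theorem A.1 (F1).** *Let $r\ge0$, and suppose every $\Pi_{uv}$ is $r$-shortest. One can sample in polynomial time a list of test forks $\varphi_1,\dots,\varphi_{N-1}$ with the following property. For each simple route $P$, with probability at least $1/2$ there are integers $\nu_i$ such that*
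$$P-\Pi_{sg}=\sum_i\nu_i\varphi_i,\qquad \sum_i|\nu_i|\operatorname{per}(\varphi_i)\le K\,r(P).$$

*Proof.* **Step 1: nested clusters.** Draw $U$ uniformly from $[0,1)$. If $d(s,x)>0$, let $D(x)$ be the least number of the form $2^{i+U}$, $i\in\mathbb Z$, that is at least $d(s,x)$. Otherwise let $D(x)=0$. In both cases $\mathbb E D(x)=d(s,x)/\ln2$.

The level-0 clusters are the level sets of $D$, and every vertex has level-0 leader $u_0(x)=s$. Put $R_j(x)=D(x)b^{-j}$.

For $j=1,\dots,J$, refine each level-$(j-1)$ cluster $C$ with $D>0$ as follows. Apply Lemma A.1 to $C$ with $\tau=R_j/\Lambda$ and fresh variables $\xi^{(j)}$. This defines leaders $u_j(x)\in C$, and we split $C$ by leader. The cluster with $D=0$ is never split and keeps the leader $s$.

Let $\mathcal E$ be the event that $\xi^{(j)}_v/\xi^{(j)}_u\le\exp(\Lambda)$ for all $u,v,j$. For $u\ne v$ the ratio exceeds $z$ with probability $1/(1+z)$, so $\mathbb P(\mathcal E)\ge3/4$. A vertex is itself a candidate for its own leader. Hence on $\mathcal E$,
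$$d(u_j(x),x)\le R_j(x)\qquad\text{for all }x\text{ and all }0\le j\le J.\tag{3}$$

**Step 2: the list.** For $e=(x,y)$, let $j(e)$ be the largest level at which $x$ and $y$ share a cluster, or $0$ if there is none. For $j\le j(e)$ the two ends have a common leader $u_j$. Define
$$F_e^j=\Pi_{u_jx}+e-\Pi_{u_jy}.$$
For a vertex $x$ and $1\le j\le J$, with $u_{j-1}$ and $u_j$ its leaders, define
$$H_x^j=\Pi_{u_{j-1}u_j}+\Pi_{u_jx}-\Pi_{u_{j-1}x}.$$
The vertex $u_j$ lies in the level-$(j-1)$ cluster of $x$. It therefore has leader $u_{j-1}$ too, and the path $\Pi_{u_{j-1}u_j}$ exists. All these vectors come from test forks. The list consists of the $m$ forks $F_e^{j(e)}$ and the $nJ$ forks $H_x^j$.

**Step 3: an exact identity.** For $1\le j\le j(e)$, the definitions give $F_e^{j-1}=F_e^j+H_y^j-H_x^j$. Also $\sum_{e\in P}F_e^0=P-\Pi_{sg}$.

Call a maximal run of consecutive vertices of $P$ in one level-$j$ cluster a *$j$-segment*. Telescoping inside each segment gives
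$$P-\Pi_{sg}=\sum_{e\in P}F_e^{j(e)}+\sum_{j=1}^J\ \sum_{j\text{-segments }x\to y}\big(H_y^j-H_x^j\big),\tag{4}$$
where $x$ and $y$ are the first and last vertices of the segment.

**Step 4: perimeters.** Let $S_j$ be the sum of $R_j$ over the $j$-segments. On $\mathcal E$, (3) gives
$$\operatorname{per}(F_e^j)\le r_e+R_j(x)+R_j(y),\qquad \operatorname{per}(H_x^j)\le3bR_j(x).$$
In (4), the terms $r_e$ add up to $r(P)$. The other contributions are as follows.

- Edges between 0-segments contribute at most $2S_0$.
- An edge first separated at level $j\ge1$ contributes $2bR_j$. Charging it to the $j$-segment it enters gives at most $2bS_j$ in total.
- Each 0-segment has fewer than $n$ edges that are never separated. Each contributes $2R_J\le2D/n$, for a total of at most $2S_0$.
- The level-$j$ terms $H^j$ contribute at most $6bS_j$.

So on $\mathcal E$ the total perimeter in (4) is at most
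$$Q:=r(P)+4S_0+8b\sum_{j=1}^JS_j .$$

**Step 5: expectations.** Along $P$, the value $D$ starts at $0$. An upward jump to a value $D'$ has size at least $D'/2$, and a downward jump to $D'$ has size at least $D'$. The total descent is at most the total ascent. Hence $S_0$ is at most three times the total ascent.

Because $D$ is nondecreasing in $d(s,\cdot)$, the expected ascent on $e=(x,y)$ is $(d(s,y)-d(s,x))_+/\ln2\le r_e/\ln2$. Therefore $\mathbb ES_0\le5\,r(P)$.

Now condition on the levels before $j$, and take a $(j-1)$-segment with length $\ell$ and $D>0$. By Lemma A.1, its expected contribution to $S_j$ is at most
$$R_j\,(1+\ln n+\Lambda\ell/R_j)=\tfrac12R_{j-1}+\Lambda\ell .$$
Segments with $D=0$ contribute nothing. Thus $\mathbb ES_j\le\frac12\mathbb ES_{j-1}+\Lambda r(P)$. Since $2\Lambda\ge5$, induction gives $\mathbb ES_j\le2\Lambda r(P)$.

It follows that $\mathbb EQ\le(21+16bJ\Lambda)\,r(P)\le Kr(P)/4$. By Markov's inequality, $Q\le Kr(P)$ with probability at least $3/4$. Intersect this event with $\mathcal E$. □

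### A.3 Visibility and width (F2)

**Theorem A.2 (F2a: failures are locally visible).** *Fix $\hat c$, $q$ and any $c\in\mathbb R^E$ for which (1) fails, and let $X=c-\hat c$. The audited test satisfies $|X(\varphi)|>q(\varphi)$ with probability at least $1/(2N)$.*

*Proof.* The lengths $r$ differ from $\hat c$ by a potential, so every $\Pi_{uv}$ is $r$-shortest. Every route $P$ has $r(P)=\hat c(P)-h(g)$. The shortcut of a fork $(A,B)$ from $u$ to $y$ gives
$$2\,(h(y)-h(u))\le\hat c(A)+\hat c(B)-Kq(\varphi),$$
which says that $Kq(\varphi)\le\operatorname{per}(\varphi)$.

Let $P^*$ be an optimal simple route for $c$. It does not depend on the audit's coins, so the conclusion of Theorem A.1 holds for $P^*$ with probability at least $1/2$.

Suppose that it holds and that all $N$ entries respect their margins. Then
$$|X(P^*)-X(\hat P)|\le\sum_i|\nu_i|\,q(\varphi_i)\le r(P^*)=\hat c(P^*)-h(g).$$
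Hence $c(P^*)\ge h(g)+X(\hat P)\ge\mathrm{LB}$. Also $c(\hat P)\le\mathrm{UB}$. The certificate would then be valid, a contradiction. So with probability at least $1/2$ some entry is violated, and the audit picks it with probability $1/N$. □

**Theorem A.3 (F2b: oracle width).** *Let $X$ be symmetric, let $\kappa>0$, and suppose $q\le\kappa\mu$ on $\mathcal T$. For every $\lambda\ge4K\kappa$, the certificate built from $q$ has width at most $2\Gamma(\lambda)$.*

*Proof.* Assume $\Gamma(\lambda)<\infty$. Take a certificate $(P^\circ,\mathrm{LB}^\circ,\mathrm{UB}^\circ)$ of finite width $w^\circ$ as in the definition of $\Gamma(\lambda)$. We turn it into a feasible potential for $G_q$.

Put $c_\pm=\hat c\pm\lambda X$. Let $\mathcal C$ be the event that neither map has a negative cycle and the certificate is valid for both. By symmetry, $\mathbb P(\mathcal C)\ge3/4$. So for every test,
$$\mathbb P\big(|X(\varphi)|\ge\mu(\varphi)\ \big|\ \mathcal C\big)\ge\tfrac14 .\tag{5}$$

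On $\mathcal C$, let $f(v)$ be the average of the distances from $s$ to $v$ under $c_+$ and under $c_-$. Then $f(s)=0$, $f(g)\ge\mathrm{LB}^\circ$, and $f(y)-f(x)\le\hat c_e$ for every edge $e=(x,y)$. Since every vertex lies on a route, these inequalities also show that $f$ is bounded.

For a fork $(A,B)$ from $u$ to $y$, use the branch with smaller $X$ under $c_+$ and the other branch under $c_-$. This gives
$$f(y)-f(u)\le\tfrac12\big(\hat c(A)+\hat c(B)-\lambda|X(\varphi)|\big).$$

Let $\bar f=\mathbb E[f\mid\mathcal C]$. By (5), $\lambda\,\mathbb E[\,|X(\varphi)|\mid\mathcal C]\ge\lambda\mu(\varphi)/4\ge Kq(\varphi)$. So along every edge and shortcut of $G_q$, the potential $\bar f$ increases by at most the cost. Hence $G_q$ has no negative cycle, and $h(g)\ge\bar f(g)\ge\mathrm{LB}^\circ$.

On $\mathcal C$ we also have
$$\hat c(\hat P)\le\hat c(P^\circ)=\tfrac12\big(c_+(P^\circ)+c_-(P^\circ)\big)\le\mathrm{UB}^\circ,\qquad \hat c(\hat P)-\lambda|X(\hat P)|\ge\mathrm{LB}^\circ .$$
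With (5), these give $\lambda\mu(\hat P)\le w^\circ$, and so $q(\hat P)\le w^\circ/(4K)$. The width is therefore
$$\hat c(\hat P)-h(g)+2q(\hat P)\le\big(1+\tfrac1{2K}\big)w^\circ\le 2w^\circ .$$
Take the infimum over the oracle's certificates. □

### A.4 Calibration (F3, F4)

Let $\mathcal H_t$ be the planner's history before its readings in round $t$. Let $\mathcal G_t\supseteq\mathcal H_t$ also contain the world's past and $c_t$.

**Lemma A.2 (the counter).** *Run (2) with $\gamma=\alpha/(2N)$ and any $\omega>0$. Suppose $|Y_t|\le\omega$, and $Y_t=0$ at notch $M$.*

*(a) Suppose $\mathbb E[Y_t\mid\mathcal G_t]\ge\mathbf 1\{\text{round }t\text{ fails}\}/(2N)$. Then every window $I$ has at most $\alpha|I|+2N(M+1)\omega$ failures in expectation. Almost surely, the upper limit of the failure frequency is at most $\alpha$.*

*(b) Suppose $0\le i^*<M$ and $\mathbb E[Y_t\mid\mathcal H_t]\le\gamma/2$ whenever $i_t\ge i^*$. Then*
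$$\mathbb E\,\#\{t\le T:i_t>i^*\}\le\frac1{\gamma\omega}\sum_{t\le T}\mathbb E(Y_t-\gamma)^2 .$$

*Proof.* (a) The counter does not increase once it reaches $M\omega$, so $0\le z_t\le(M+1)\omega$. Since $z_{t+1}\ge z_t+Y_t-\gamma$,
$$\sum_{t\in I}Y_t\le\gamma|I|+(M+1)\omega .\tag{6}$$
Take expectations and multiply by $2N$. For the almost sure claim, apply the strong law to the bounded martingale differences $Y_t-\mathbb E[Y_t\mid\mathcal G_t]$.

(b) Put $v_t=(z_t-i^*\omega)_+$. Then $v_{t+1}^2\le(v_t+Y_t-\gamma)^2$, and $v_t>0$ implies $i_t\ge i^*$. Hence
$$\mathbb Ev_{t+1}^2\le\mathbb Ev_t^2-\gamma\,\mathbb Ev_t+\mathbb E(Y_t-\gamma)^2 .$$
Sum over $t$, using $v_1=0$. Finally, $i_t>i^*$ implies $v_t\ge\omega$. □

**Theorem A.4 (F3: two routes suffice).** *The planner of Section 3 has the following properties.*

*(a) For every graph, forecaster and cost process, every window $I$ has at most $\alpha|I|+4N(M+1)/\alpha$ failures in expectation. Almost surely, the upper limit of the failure frequency is at most $\alpha$.*

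*(b) Put $\kappa=\log_2(4N/\alpha)$. Assume W1–W2 and $2^M\ge4\rho\kappa$. Then the expected number of rounds $t\le T$ with*
$$\mathrm{UB}_t-\mathrm{LB}_t>2\,\Gamma_t(8K\kappa\chi)$$
*is at most $\alpha T+2N(M+1)/\alpha$.*

*Proof.* Part (a) follows from Theorem A.2 and Lemma A.2(a).

For (b), put $i^*=\lceil\log_2(\rho\kappa)\rceil<M$. By W2,
$$\kappa\mu_t\le2^{i^*}\sigma_t\le2\kappa\chi\,\mu_t .$$
When $i_t\le i^*$, Theorem A.3 gives width at most $2\Gamma_t(8K\kappa\chi)$.

Given $\mathcal H_t$, the audited test is independent of $X_t$. So when $i_t\ge i^*$, W1 gives $\mathbb E[Y_t\mid\mathcal H_t]\le2^{-\kappa}=\gamma/2$. Since $Y_t\in\{0,1\}$, we have $(Y_t-\gamma)^2\le Y_t+\gamma$. By (6), the sum of these terms is at most $2\gamma T+(M+1)\omega$. Lemma A.2(b) now bounds the expected number of rounds with $i_t>i^*$ by
$$2T/\omega+(M+1)/\gamma=\alpha T+2N(M+1)/\alpha .\qquad\square$$

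**Remark A.1 (scales can be learned).** Suppose the forecast is fixed and the residuals are i.i.d. and satisfy W1. During a vacuous warm-up, read each test $\lceil32\ln(2|\mathcal T|/\delta)\rceil$ times. Let $\sigma(\varphi)$ be the empirical $5/8$-quantile of $|X(\varphi)|$.

We have $\mathbb P(|X(\varphi)|<\mu)\le1/2$ and $\mathbb P(|X(\varphi)|>2\mu)\le1/4$. Hoeffding's inequality therefore gives $\mu\le\sigma\le2\mu$ on all tests with probability at least $1-\delta$. So W2 holds with $\chi=2$, with no prior knowledge of variances or correlations.

**Theorem A.5 (F4: edge readings).** *Let $k\ge2$ be even. Suppose $|X_{t,e}|\le X_{\max}$ and $\sigma_t(\varphi)\ge\eta\|\varphi\|_1$, for known $0<\eta\le X_{\max}$. There is a planner reading $k$ edges per round with the following properties.*

*(a) For every such cost process, every window $I$ has at most $\alpha|I|+16N^2(M+1)(X_{\max}/\eta)^{2k}/\alpha^2$ failures in expectation.*

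*(b) Put $\kappa=2k(4N/\alpha)^{1/k}$. Assume W1–W2 and $2^M\ge4\rho\kappa$. Then the width exceeds $2\Gamma_t(8K\kappa\chi)$ in at most $\alpha T$ of the first $T$ rounds in expectation.*

*For odd $k\ge3$, use $k-1$ readings.*

*Proof.* Choose the certificate and the test $\varphi$ as before. If $\varphi=0$, put $Y_t=0$. Otherwise draw $e_1,\dots,e_k$ independently with probabilities $|\varphi_e|/\|\varphi\|_1$, read them, and put
$$Y_t=\Big(\frac{\|\varphi\|_1}{q(\varphi)}\Big)^k\prod_{i=1}^k\operatorname{sign}(\varphi_{e_i})\,X_{t,e_i}.$$
Then $|Y_t|\le\bar Y:=(X_{\max}/\eta)^k$. Since $k$ is even,
$$\mathbb E[Y_t\mid\mathcal G_t,\varphi]=\big(X_t(\varphi)/q(\varphi)\big)^k\ge\mathbf 1\{|X_t(\varphi)|>q(\varphi)\}.$$
Run (2) with $\omega=4\bar Y^2/(\alpha\gamma)$. Theorem A.2 and Lemma A.2(a) give (a).

For (b), integrating the tail bound in W1 gives
$$\mathbb E[X_t(\varphi)^k\mid\mathcal H_t]\le\big(1+k!/(\ln2)^k\big)\mu_t(\varphi)^k\le(2k\,\mu_t(\varphi))^k .$$
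Define $i^*$ as in Theorem A.4, with the new $\kappa$. When $i_t\ge i^*$ we get $\mathbb E[Y_t\mid\mathcal H_t]\le(2k/\kappa)^k=\gamma/2$. Since $(Y_t-\gamma)^2\le4\bar Y^2$, Lemma A.2(b) gives at most $\alpha T$ rounds with $i_t>i^*$ in expectation. Theorem A.3 covers the other rounds. □

### A.5 The price of thinner feedback (F5)

In this section a *world* draws its costs independently each round from one law. A planner is *sound* in a world if the upper limit of its expected failure frequency is at most $1/8$. The planner may choose its readings adaptively, and it may take them before issuing the round's certificate.

**Lemma A.3 (two worlds).** *Suppose the planner's inputs and readings have the same law in worlds 0 and 1, and*
$$\mathbb P_0(\mathrm{OPT}\ge y)\ge\tfrac78,\qquad\mathbb P_1(\mathrm{OPT}\le y-\Delta)\ge\tfrac78 .$$
*If the planner is sound in both, then in world 0 the lower limit of the expected fraction of rounds with width at least $\Delta$ is at least $1/2$.*

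*Proof.* Width below $\Delta$ implies $\mathrm{UB}_t<y$ or $\mathrm{LB}_t>y-\Delta$. In world 0, the first event has probability at most $\mathbb P_0(t\text{ fails})+1/8$. The second has the same probability in both worlds, which is at most $\mathbb P_1(t\text{ fails})+1/8$. Average over $t$. □

**Theorem A.6 (F5).** *In each case below there are an acyclic graph and two worlds with bounded positive costs. World 0 satisfies W1–W2 with $\rho=\chi=1$. Every planner that is sound in both has width at least $\Delta$ in half the rounds of world 0, in the sense of Lemma A.3.*

*(a) One route per round, all its edges read. For every $L>36$, one can take $m=2L$ and $\Delta=L/2-3\sqrt L$, with $\Gamma(\lambda)\le4\lambda\sqrt L$.*

*(b) $k\ge1$ edges per round. For every $a\ge2$, one can take $m=O_k(a^{k'})$ and $\Delta=a-1$, with $\Gamma(\lambda)\le2\lambda$. Here $k'=2\lfloor k/2\rfloor$.*

*(c) Two routes per round, all their edges read. For every even $w\ge94$, one can take $m=3(w+1)$ and $\Delta=\frac12\log_2(w/2)$, with $\Gamma(\lambda)=0$ for all $0<\lambda\le\Delta$.*

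*In (a) and (b), world 0 is log-concave.*

*Proof.* In each graph all routes have the same number of edges, so adding a constant to every edge makes the costs positive. We omit this constant. In both worlds the planner receives the forecast and the exact medians of world 0.

**(a)** Take $L$ stages in series, each with two parallel edges, and forecast $0$. Let $U_1,\dots,U_L$ be independent and uniform on $[-1,1]$. Stage $i$ has costs $(U_i,U_i)$ in world 0 and $(U_i,-U_i)$ in world 1. In either world, any route sees independent uniform costs.

In world 0 every route costs $\sum U_i$. By Chebyshev's inequality, this lies in $[-2\sqrt L,2\sqrt L]$ with probability at least $11/12$, which bounds $\Gamma$. In world 1, $\mathrm{OPT}=-\sum|U_i|\le-L/2+\sqrt L$ with probability at least $11/12$. Apply Lemma A.3.

**(b)** Take $w$ internally disjoint routes of $k+1$ edges each, with forecast $0$. The cost vectors of different routes are independent. For $x\in\mathbb R^{k+1}$ write $\Sigma x$ for the sum of its coordinates, and call $\{|\Sigma x|\le1\}$ the *slab*.

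In world 0, each route's cost vector is uniform on the part of the slab inside $[-3W,3W]^{k+1}$, where $W\ge4a$ is chosen below. Its density $f_0$ is at least $1/(2(6W)^k)$ on that set. Every route costs between $-1$ and $1$, so $\Gamma(\lambda)\le2\lambda$.

For world 1 we perturb $f_0$ without changing any $k$-coordinate marginal. Fix three smooth functions:

- $\beta\ge0$, equal to $1$ on $[-1,1]^{k+1}$ and supported in $[-2,2]^{k+1}$;
- $\zeta$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$;
- $\theta$, the density of a random variable $Z\in[a,2a]$.

The first two depend only on $k$. Put $p_\pm(x)=\beta(x/W)\,\theta(\pm\Sigma x)$ and
$$\psi_-(x)=\int_{y\ge0}p_-(x-y)\,dy,\qquad\psi_+(x)=(-1)^{k+1}\int_{y\ge0}p_+(x+y)\,dy,$$
$$\psi=\zeta(\Sigma x)\,\psi_-+(1-\zeta(\Sigma x))\,\psi_+ .$$
Write $\partial=\partial_1\cdots\partial_{k+1}$, so that $\partial\psi_\pm=p_\pm$.

Wherever its cutoff is nonzero, each integral involves only $y$ with $\Sigma y\le2a+1$. So $\psi$ is smooth and supported in $[-3W,3W]^{k+1}$. Consequently $\partial\psi$ integrates to zero along every coordinate line. Outside the slab, $\partial\psi$ equals $p_-$ or $p_+$ and is nonnegative.

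On the slab $p_+=0$, so there $\partial\psi=\partial[\zeta(\Sigma x)(\psi_--\psi_+)]$. Replace $\beta((x\mp y)/W)$ by $\beta(x/W)$ in the two integrals. On the slab, this changes them and their derivatives of order at most $k+1$ by $O_{k,a}(1/W)$. The map $y\mapsto\Sigma y$ sends Lebesgue measure on the orthant to $u^k\,du/k!$. So, with $v=\Sigma x\in[-1,1]$,
$$\psi_--\psi_+=\beta(x/W)\,\frac{\mathbb E\big[(v+Z)^k+(v-Z)^k\big]}{k!}+O_{k,a}(1/W),$$
and the error bound holds for those derivatives as well.

Odd powers of $Z$ cancel, so this polynomial in $v$ has coefficients $O_k(a^{k'})$. For $W$ large enough, therefore, $|\partial\psi|\le C_ka^{k'}$ on the slab. It follows that
$$f_1=f_0+\frac{\partial\psi}{2(6W)^k\,C_k\,a^{k'}}$$
is a probability density with the same $k$-coordinate marginals as $f_0$. World 1 uses $f_1$ on each route. Any $k$ edges have the same joint law in both worlds, and hence so does the transcript of $k$ adaptive readings.

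Restricting $x_1,\dots,x_k$ to $[-W/(2k),W/(2k)]$ shows that $\int p_-\ge(W/k)^k$. So in world 1 each route costs at most $-a$ with probability at least $c_ka^{-k'}$, for some $c_k>0$. Taking $w=\lceil3a^{k'}/c_k\rceil$ gives $\mathbb P_1(\mathrm{OPT}\le-a)\ge1-\exp(-3)>7/8$. Apply Lemma A.3 with $y=-1$.

For $k=1$ the graph does not depend on $a$, so no finite inflation suffices. All nonzero tests have positive medians, so these worlds also meet the hypotheses of Theorem A.5 for some $X_{\max}$ and $\eta$.

**(c)** Put $a=\log_2(w/2)$. Take three independent stages in series. Each has one default edge of constant cost $0$ and $w$ parallel alternatives with forecast $a/2$. In each stage, a uniformly random set of $S$ alternatives is *spiked*. An alternative's residual is an independent fair sign, multiplied by $a$ if it is spiked and by $1$ otherwise. The worlds differ in the law of $S$:

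- World 0: $S=w/2+1$ with probability $4/(w+2)$, and $S=0$ otherwise.
- World 1: $S=w$ with probability $1/(w-1)$, and $S=1$ otherwise.

Both have $\mathbb ES=2$ and $\mathbb ES(S-1)=w$. So any two edges of a stage have the same joint law in both worlds. Two routes meet at most two edges per stage, so they cannot tell the worlds apart.

The paths $\Pi_{uv}$ use only default edges. The residual of a test is therefore zero or the residual of one alternative. In the latter case its absolute value has median $1$ and equals $a$ with probability $2/w=2^{-a}$. So W1 holds.

In world 0, with probability at least $1-12/(w+2)\ge7/8$, nothing is spiked. The default route is then optimal at cost $0$ for every inflation $\lambda\le a/2$, a range that includes $\lambda=1$. In world 1, each stage has an edge of cost $-a/2$ with probability at least $1/2$. So $\mathbb P_1(\mathrm{OPT}\le-a/2)\ge7/8$. Apply Lemma A.3 with $y=0$. □

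**Proposition A.1 (the additive term).** *Take $m\ge8$ parallel edges of constant cost $1$, so that $\Gamma=0$. Suppose a two-route planner is sound in this world and has width zero in an asymptotic expected fraction at least $7/8$ of rounds. Then for some cost sequence and some window $I$ it has at least $|I|/8+\Omega(m)$ expected failures.*

*Proof.* A valid certificate of width zero has $\mathrm{LB}=1$. So $\mathrm{LB}_t=1$ in an asymptotic expected fraction at least $3/4$ of rounds. Hence some window $I$ of length $\lfloor m/8\rfloor$ has expected fraction at least $2/3$.

During $I$, lower one uniformly random edge to cost $1/2$. The run is unchanged until that edge is read, which happens during $I$ with probability at most $2|I|/m\le1/4$. So the expected number of failures in $I$ is at least $(2/3-1/4)|I|$, and some fixed edge attains this. □

### A.6 Accounting of assumptions

1. **Timing.** Readings within a round see the same costs, and the world cannot see that round's coins. Theorem A.4(a) places no restriction on how costs change between rounds.

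2. **Noisy readings.** Suppose the measured value of a test carries an error of conditional median zero. A violated margin is then reported with probability at least $1/2$, so Theorem A.4(a) holds with $N$ doubled in $\gamma$ and in the bound. We claim no width bound in that case. For edge readings, independent, centered, bounded errors leave the conditional mean of $Y_t$ unchanged, so Theorem A.5 holds with $X_{\max}$ enlarged.

3. **Forecast quality.** The oracle is given the same forecast and the same residual law. The results do not say which further readings would best improve the forecast.

4. **Sharpness.** The exponent $1/k'$ and the linear dependence on $m$ in Theorem A.4(a) are optimal up to logarithmic factors. We make no such claim for the additive term of Theorem A.5, which grows exponentially in $k$.
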